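\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{mtheorem}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\parhead}[1]{\medskip\noindent\textbf{#1}\ }
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\md}{\le_{\mathrm{md}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

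\title{The CSP Dichotomy Survives Random Noise\\ at the Refutation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Gamma$ be a finite $k$-ary constraint language, over any finite domain, on the tractable side of the Bulatov--Zhuk dichotomy. An adversary picks a satisfiable instance on $n$ variables, and the relation of each constraint is then passed independently through a fixed, known, invertible noise channel. For example, it is replaced by a uniformly random relation with probability $0.99$. We give a polynomial-time algorithm that sees only the noisy instance and satisfies a $1-o(1)$ fraction of the \emph{original} constraints, provided there are at least $\tilde O(n^{k/2})$ of them. For every other language the task is NP-hard. The exponent $k/2$ cannot be lowered for all languages unless noisy $k$-XOR can be solved below the refutation threshold.

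Guruswami, Hsieh, Kothari and Manohar proved the case of $k$-XOR by determining exactly which constraints were corrupted. For general languages this is information-theoretically impossible. We instead certify a relaxation of each constraint, and prove that a sufficiently consistent instance is satisfiable whenever its relaxation supports every value of every variable. The same method gives a worst-case result for tractable binary languages: if some assignment violates at most a $\delta$ fraction of the constraints \emph{at each variable}, we find one that violates an $O(\delta\log^2 m)$ fraction of all $m$ constraints.
\end{abstract}

\tableofcontents

\section{Introduction}

The dichotomy theorem of Bulatov and Zhuk \cite{Bul17,Zhu20} determines which constraint satisfaction problems (CSPs) can be solved in the worst case. If a finite constraint language has a weak near-unanimity polymorphism, then its satisfiable instances can be solved in polynomial time. Otherwise the problem is NP-hard. We call languages of the first kind \emph{tractable}. The algorithms behind this theorem make long chains of exact deductions, and one false constraint can invalidate them.

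\parhead{Adversarial noise.}
If an adversary may corrupt a small fraction of the constraints, much of the tractable side is lost. Barto and Kozik \cite{BK16} showed that nearly satisfiable instances can be nearly solved when the language has \emph{bounded width}, that is, when local consistency checking decides it. Every other language can simulate linear equations, and then the task is NP-hard \cite{Has01,DK13}. See \cite{BCGPZ26} for recent progress in this setting.

\parhead{Random noise.}
Guruswami, Hsieh, Kothari and Manohar \cite{GHKM23} found that for Boolean linear equations the hardness disappears when the corruptions are random. They solve an arbitrary satisfiable $k$-XOR instance with randomly flipped right-hand sides, given $\tilde O(n^{k/2})$ constraints. This is the \emph{refutation threshold}, the density at which random $k$-XOR can be refuted efficiently \cite{AOW15}. Through a reduction to XOR, they also solve planted CSPs whose literal negations are random. Later work on planted CSPs with random scopes has obtained tradeoffs between time and density \cite{BHLM25,Kot26}, and \cite{AMX26} treats random scopes with adversarial negations. For Unique Games, random corruptions were studied earlier in \cite{KMM11}.

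\parhead{Beyond linear equations.}
Thus local consistency tolerates noise, and Gaussian elimination tolerates random noise. A general tractable CSP interleaves the two, and the known algorithms for it are recursive. This raises a basic question: under random noise, is the boundary of tractability the one found by Bulatov and Zhuk, and at what density?

With $\tilde O(n^k)$ constraints the answer is easy, because most scopes are repeated many times and the noise can be averaged out on each one. We show that the whole tractable side survives at the refutation threshold.

\begin{mtheorem}[Main result, informal]\label{thm:informal}
For every tractable $k$-ary language and every fixed, known, invertible noise channel, there is a polynomial-time algorithm with the following guarantee. Given a noisy copy of an arbitrary satisfiable instance with $m\ge\tilde O(n^{k/2})$ constraints, it outputs, with high probability, an assignment that satisfies a $1-o(1)$ fraction of the original constraints.
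\end{mtheorem}

The scopes, the relations and the satisfying assignment are all worst-case; only the noise is random. For binary languages a nearly linear number of constraints suffices. To our knowledge, no algorithm at this density was known for general tractable languages, even for $k=2$.

\parhead{Our key insight.}
We cannot hope to find a large set of constraints that the hidden assignment $x^*$ is sure to satisfy (Section~\ref{sec:barrier}). We find a large set of constraints that \emph{some} assignment satisfies. Each relation $R$ has a closure $\widehat R\supseteq R$, and the statement that $x^*$ satisfies $\widehat R$ follows from connectivity in an auxiliary graph. Connectivity can be certified in spite of noise. We then prove an algebraic theorem: if every value of every variable extends to a solution of the closures, and a weak form of local consistency holds, then the original relations have a common solution. This form of consistency is again a statement about connectivity, now in a directed graph.

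\subsection{Our noise model and results}

A \emph{language} $\Gamma$ is a finite set of $k$-ary relations on a finite domain $D$, where $k\ge2$. Relations of smaller arity can be padded. An instance $\Phi$ on $n\ge 2$ variables is a list of constraints $(s_e,R_e)$, $e\in[m]$, with \emph{scope} $s_e\in[n]^k$ and relation $R_e\in\Gamma$. Repetitions are allowed. For $x\in D^n$, let $\val_\Phi(x)$ be the fraction of $e$ with $x_{s_e}\in R_e$.

\begin{definition}[Noisy instance]\label{def:noise}
A \emph{channel} $\cN$ assigns to each $R\in\Gamma$ a distribution $\cN_R$ on a finite set $\Sigma$. The noisy instance $\cN(\Phi)$ is the list of pairs $(s_e,\sigma_e)$, where the $\sigma_e\sim\cN_{R_e}$ are independent. The channel is \emph{$\kappa$-invertible} if there are functions $\psi_R\colon\Sigma\to\mathbb{R}$, for $R\in\Gamma$, such that
\[
\E_{\sigma\sim\cN_{R'}}[\psi_R(\sigma)]=\one[R=R']\quad\text{for all }R,R',
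\qquad
\sum_{R\in\Gamma}|\psi_R(\sigma)|\le\kappa\quad\text{for all }\sigma .
\]
We assume that these numbers are rational and known to the algorithm.
\end{definition}

A channel is $\kappa$-invertible for some $\kappa$ exactly when the distributions $\cN_R$ are linearly independent, and always $\kappa\ge1$. Here are three examples.
\begin{itemize}
\item Replace the relation by a uniformly random member of $\Gamma$ with probability $\eta<1$. One can take $\kappa=2/(1-\eta)$.
\item Over the Boolean domain, negate each literal independently with probability $p<1/2$, as in Feige's smoothed model \cite{Fei07}. One can take $\kappa=(1-2p)^{-k}$.
\item For $k$-XOR, flip each right-hand side with probability $\eta<1/2$, as in \cite{GHKM23}. One can take $\kappa=1/(1-2\eta)$.
\end{itemize}

\begin{mtheorem}[Formal Theorem~\ref{thm:informal}]\label{thm:main}
For every tractable $k$-ary language $\Gamma$ there are a constant $K_\Gamma$ and a randomized polynomial-time algorithm with the following guarantee. Let $\cN$ be a known $\kappa$-invertible channel, let $\eps\in(0,1)$, and let $\Phi$ be a satisfiable instance with
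\[
m\ \ge\ K_\Gamma\, n^{k/2}\Big(\frac{\kappa\log n}{\eps}\Big)^{c_0}
\]
constraints, where $c_0$ is an absolute constant. On input $\cN(\Phi)$ and $\eps$, with probability at least $1-1/m$, the algorithm outputs $x$ with $\val_\Phi(x)\ge1-\eps$.
\end{mtheorem}

The error $\eps$ can be far smaller than the noise rate. We have not optimized $c_0$. Combining Theorem~\ref{thm:main} with a known hardness result gives a complete classification.

\begin{corollary}[Dichotomy under random noise]\label{cor:dich}
Fix a $k$-ary language $\Gamma$ and an invertible channel with rational probabilities. If $\Gamma$ is tractable, then value $1-o(1)$ is achievable in randomized polynomial time from $\tilde O(n^{k/2})$ noisy constraints. Otherwise there is an $\eps>0$ such that, for every constant $a$, value $1-\eps$ is not achievable in randomized polynomial time on instances with $m\ge n^a$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.
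\end{corollary}

Particular languages may need fewer constraints. But for $k\ge3$, an exponent below $k/2$ for all languages would solve noisy $k$-XOR on random scopes at a density where it is conjectured to be hard, and where statistical query and sum-of-squares lower bounds are known \cite{FPV18,KMOW17}.

\parhead{Locally bounded errors.}
Our method also applies to adversarial errors that are not concentrated on any variable. The next theorem needs no randomness and no lower bound on $m$.

\begin{mtheorem}[Locally bounded errors]\label{thm:local}
For every tractable binary language $\Gamma$ there is a deterministic polynomial-time algorithm with the following guarantee. Its input is $\delta>0$ and an instance $\Phi$ with $m\ge 2$ constraints. Suppose that for some assignment $x^*$ and every variable $v$, at most a $\delta$ fraction of the occurrences of $v$ are in constraints violated by $x^*$. Then the output $x$ has $\val_\Phi(x)\ge1-O_\Gamma(\delta\log^2m)$.
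\end{mtheorem}

Binary languages include encodings of linear equations and of every other tractable CSP, so Theorem~\ref{thm:local} is not confined to bounded width.

\parhead{What we use from earlier work.}
We call the Bulatov--Zhuk algorithm as a subroutine, and we use Zhuk's structure theory \cite{Zhu21,Zhu24} as a black box. The closest precursor of our algebraic result, Theorem~\ref{thm:relax}, is Zhuk's theorem that crucial constraints of cycle-consistent, irreducible instances have the parallelogram property \cite{Zhu20,Zhu24}. We do not know how to enforce those two hypotheses under noise, and we replace them by hypotheses that we can certify. Our consistency notion is a form of Kozik's $pq$-consistency, and Section~\ref{sec:strong} adapts arguments from the theory of bounded width \cite{BK16,Koz21}. From \cite{GHKM23} we take the idea of obtaining exact information on the pieces of an expander decomposition, and the pairing of constraints for odd $k$, which they adapt from refutation algorithms \cite{CGL07}.

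\section{Technical Overview}

Let $x^*$ be a satisfying assignment of $\Phi$. We call the constraints of $\Phi$ \emph{clean}. Until Section~\ref{sec:ovk} we take $k=2$.

\subsection{Corrupted constraints cannot be identified}\label{sec:barrier}

The algorithm of \cite{GHKM23} gives up on a few constraints and determines all the others without error. To see why this cannot work in general, let $\Gamma$ consist of $\mathrm{NAND}$ and the relation that is always true, and replace each relation by a random one with probability $\eta$.

Let $\Phi_0$ have a $\mathrm{NAND}$ on every pair of variables, with $x^*=0$. Let $\Phi_{ij}$ be the same except that the pair $\{i,j\}$ has the trivial relation, and let its hidden assignment be the indicator of $\{i,j\}$. Every observation is at least $\eta/2$ times as likely under $\Phi_{ij}$ as under $\Phi_0$. So an algorithm that declares half of the constraints of $\Phi_0$ to be true will, for some $i,j$, declare a false constraint to be true on $\Phi_{ij}$ with probability at least $\eta/4$. This happens even though $m=\binom n2$.

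In this example the mistake is harmless, since the declared constraints are still satisfiable. Our task is to arrange that every mistake is harmless, for every tractable language.

\subsection{What can be certified}

View a binary relation $R$ as a bipartite graph, and let $\widehat R$ be obtained by completing each connected component to a biclique. Suppose that $u$ and $v$ are joined by a zigzag of clean constraints $R(u,v_1),R(u_1,v_1),R(u_1,v_2),\dots,R(u_t,v)$. Then $(x^*_u,x^*_v)\in\widehat R$, whether or not $R(u,v)$ is clean. We do not need to find the zigzag. It is enough to know that one exists.

Similarly, a constraint gives implications of the form ``$x_u\in X\Rightarrow x_v\in Y$''. The statements in one strongly connected component of the clean implication digraph are all true or all false for $x^*$. We discard few constraints so that every remaining cycle of implications stays inside such a component.

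Both deductions are valid for $x^*$, so we may use them to shrink the domains of the variables. When almost no domain shrinks, we delete the exceptional variables. The instance that remains may contain false constraints, but Theorem~\ref{thm:relax} shows that it is satisfiable.

\subsection{Why the relaxation suffices}

Zhuk's theory reduces each domain to a point through steps of two kinds. \emph{Strong} steps behave like Horn-SAT or $2$-SAT. They may move away from $x^*$, and local consistency tells us how to take them. \emph{Dividing} steps select a block of a congruence, as in linear algebra. We take these by following a solution of the relaxation, which works because a dividing step cannot distinguish $R$ from $\widehat R$. The invariant that joins the two is that the relaxation supports every remaining value.

\subsection{Connectivity under constant noise}

From noisy data we can compute a nonnegative weighted digraph in which every cut is close to the clean cut, relative to the volume of its smaller side. An expander decomposition of this proxy gives pieces that are \emph{almost} connected in the clean digraph. Small exceptional sets may remain, since the pieces depend on the noise, and we cannot afford any exceptions. We therefore repeat the procedure inside the pieces with fresh randomness. Each round halves the volume of every exceptional set, so $O(\log m)$ rounds remove them all. The fresh randomness comes from splitting each observation into many weaker independent ones.

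\subsection{Larger arity}\label{sec:ovk}

For even $k$, a constraint is an edge between its two half-scopes, and there are $O(n^{k/2})$ of those. For odd $k$, two constraints with scopes $(u,a,b)$ and $(u,a',b')$ give an edge between $(a,a')$ and $(b,b')$. Connectivity in this graph certifies a different closure, and we prove that dividing steps cannot distinguish it from $R$ either.

\subsection{Organization}

Section~\ref{sec:prelim} collects standard facts. Section~\ref{sec:reduction} states the algebraic theorem and the certification lemma, and derives our main results from them. Sections~\ref{sec:digraph} and~\ref{sec:certify} prove the certification lemma. Section~\ref{sec:algebra} proves the algebraic theorem.

\section{Preliminaries}\label{sec:prelim}

\parhead{Notation.}
Logarithms are base $2$. The notation $O(\cdot)$ and the letter $K$ hide constants that depend only on $\Gamma$, and $K$ may change between statements. For a matrix $J$, let $J(S,S')=\sum_{u\in S,v\in S'}J_{uv}$. Given an ordered partition of the nodes of a digraph, an arc is \emph{backward} if it goes from a later part to an earlier one. We abbreviate ``strongly connected component'' to \emph{strong component}.

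\subsection{Algebras}

A \emph{polymorphism} of $\Gamma$ is an operation $f\colon D^h\to D$ that preserves each relation of $\Gamma$ when applied coordinatewise. It is \emph{idempotent} if $f(x,\dots,x)=x$. It is a \emph{weak near-unanimity} operation (WNU) if $h\ge 2$ and $f(y,x,\dots,x)=f(x,y,x,\dots,x)=\dots=f(x,\dots,x,y)$.

A tractable language retracts onto a core, which has an idempotent WNU polymorphism. Applying the retraction to an assignment falsifies no constraint. So we may restrict the relations to the core, keeping their names, and fix an algebra $\mathbf D$ on $D$ whose operations are idempotent polymorphisms and which has a WNU term. All algebras below are finite, idempotent, and have a WNU term.

We write $B\le A$ if $B$ is a \emph{subuniverse} of $A$, meaning that it is closed under the operations. Singletons are subuniverses, and subuniverses are closed under products, intersections, projections and composition of relations. A set $R\subseteq\prod_iA_i$ is \emph{subdirect} if $\pr_iR=A_i$ for all $i$. Two sets \emph{meet} if they intersect.

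\begin{fact}[\cite{Bul17,Zhu20}]\label{fact:bz}
CSP instances whose domains are subuniverses of $\mathbf D$ and whose relations are subuniverses of $\mathbf D^k$ can be decided in polynomial time. By fixing variables, one can also test whether a given value extends to a solution, and find a solution.
\end{fact}

\subsection{Concentration and directed expander decomposition}

\begin{fact}[Matrix Hoeffding {\cite[Theorem 1.3]{Tro12}}, applied to dilations]\label{fact:hoeff}
Let $G_i$ be real $N\times N$ matrices with $\|\sum_iG_iG_i^\top\|,\|\sum_iG_i^\top G_i\|\le s^2$. Let $\zeta_i\in[-1,1]$ be independent with mean zero. Then $\Pr[\|\sum_i\zeta_iG_i\|\ge\lambda s]\le2Ne^{-\lambda^2/8}$.
\end{fact}

\begin{lemma}[Directed expander decomposition]\label{lem:decomp}
Let $J$ be a nonnegative matrix indexed by $U$, let $\mu\ge1$ be integer node weights with $\mu(U)\le N$, and let $\phi>0$. In time polynomial in $N$ and the input length, one can find an ordered partition of $U$ whose backward arcs have total weight $O(\phi\log^2N)\,\mu(U)$, such that every part $U'$ and every $S\subseteq U'$ satisfy
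\[
J(S,U'\setminus S)\ \ge\ \phi\min\{\mu(S),\mu(U'\setminus S)\}.
\]
\end{lemma}

\begin{proof}
The directed sparsest cut algorithm of \cite{LR99} approximates the least ratio of $J(S,U'\setminus S)$ to $\min\{\mu(S),\mu(U'\setminus S)\}$ within a factor $\alpha=O(\log N)$. If the set $S$ that it returns has ratio at least $\alpha\phi$, then $U'$ has the required property. Otherwise split $U'$, place $U'\setminus S$ before $S$, and recurse. Charge the new backward arcs to the lighter side, at rate $\alpha\phi$ per unit of weight. Each node is on the lighter side at most $\log N$ times.
\end{proof}

\section{From Noisy CSPs to Certified Relaxations}\label{sec:reduction}

\parhead{Setup.}
An \emph{instance over $\mathbf D$} has a nonempty domain $A_v\le\mathbf D$ for each variable $v$. Each constraint $c$ has a scope $s_c$ and a relation $R_c\le A_c$, where $A_c=\prod_iA_{s_c(i)}$. We write $\Sol(I)\le\prod_vA_v$ for the set of solutions of such an instance $I$.

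\begin{definition}[Closures]\label{def:closure}
Let $R\subseteq D^h$ and $\emptyset\ne L\subsetneq[h]$. Form the bipartite graph with sides $\pr_LR$ and $\pr_{\bar L}R$ that joins $t_L$ to $t_{\bar L}$ for each $t\in R$. The \emph{rectangular closure} $\cl_L(R)$ is the set of tuples $t$ such that $t_L$ and $t_{\bar L}$ lie in the same connected component.

If $h=2r+1\ge3$, write tuples as $(u,a,b)\in D\times D^r\times D^r$, and define
\begin{align*}
Q(R)&=\{(a,a',b,b'):\ \exists u\ \ (u,a,b)\in R\text{ and }(u,a',b')\in R\},\\
\cl_\star(R)&=\{(u,a,b):\ \exists a',b'\ \ (u,a',b')\in R\text{ and }(a,a',b,b')\in\cl_{[2r]}(Q(R))\}.
\end{align*}
A \emph{relaxation} $\widehat I$ of $I$ replaces each $R_c$ by a relation $\widehat R_c$ that is either $\cl_L(R_c)$ for some $L$, or $\cl_\star(R_c)$.
\end{definition}

Each closure contains $R$, has the same projection as $R$ on each single coordinate, and is a subuniverse if $R$ is.

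A \emph{step} from $u$ to $v$ is a triple $(c,i,j)$ with $i\ne j$, $s_c(i)=u$ and $s_c(j)=v$. A \emph{walk} $p$ is a nonempty sequence of consecutive steps. Let $[p]$ be the composition, from left to right, of the relations $\pr_{i,j}R_c$ along $p$. Let $X+p$ be the image of a set $X$ under $[p]$. Every binary relation $E$ on a finite set has a unique positive power $E^\omega$ with $E^\omega\circ E^\omega=E^\omega$.

\begin{definition}[Consistent and balanced values]\label{def:consistent}
A value $a\in A_v$ is \emph{consistent} in $I$ if $(a,a)\in[pq]^\omega\circ[p]$ for all closed walks $p,q$ at $v$.

The \emph{implication digraph} of $I$ has nodes $(v,X)$ for $X\subseteq A_v$. For each step $t=(c,i,j)$ from $u$ to $v$, and all $X,Y$ with $X+t\subseteq Y$, it has an arc $(u,X)\to(v,Y)$ \emph{owned} by $c$. A value $a\in A_v$ is \emph{balanced} in $I$ if $a\in X\Leftrightarrow a\in Y$ whenever $(v,X)$ and $(v,Y)$ lie in the same strong component.
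\end{definition}

The consistent values of $v$ form a subuniverse, and they remain consistent when constraints are deleted. Balance can be tested in polynomial time. The \emph{truth set} of an assignment $x$ is $\{(v,X):x_v\in X\}$. If $x$ satisfies $c$, then no arc owned by $c$ leaves the truth set of $x$.

\begin{lemma}\label{lem:balanced}
Every balanced value is consistent.
\end{lemma}

\begin{proof}
Let $a\in A_v$ be balanced and let $p,q$ be closed walks at $v$. Let $r$ repeat $pq$ so that $[r]=[pq]^\omega$. Put $X=\{a\}\cup(\{a\}+r)$. Then $X+r=\{a\}+r\subseteq X$. Following $r$ twice therefore gives a closed directed walk through $(v,X)$, $(v,X+p)$ and $(v,X+r)$. Since $a\in X$, we get $a\in X+r$, so $X=\{a\}+r$. We also get $a\in X+p=\{a\}+rp$.
\end{proof}

The following theorem is the algebraic core of the paper. We prove it in Section~\ref{sec:algebra}.

\begin{theorem}[The relaxation suffices]\label{thm:relax}
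Let $I$ be an instance over $\mathbf D$ in which every value of every variable is consistent, and let $\widehat I$ be a relaxation of $I$. If $\Sol(\widehat I)$ is subdirect in $\prod_vA_v$, then $I$ has a solution.
\end{theorem}

To use it, define the \emph{updated domain} $A'_v\le A_v$ as the subuniverse generated by the values of $v$ that are balanced in $I$ and extend to a solution of $\widehat I$. By Fact~\ref{fact:bz}, it can be computed in polynomial time.

\begin{lemma}\label{lem:stop}
Let $I_0$ be obtained from $I$ by deleting every variable with $A'_v\ne A_v$, together with all constraints that contain it. Then $I_0$ has a solution.
\end{lemma}

\begin{proof}
The consistent values of $v$ form a subuniverse, and so does $\pr_v\Sol(\widehat I)$. By Lemma~\ref{lem:balanced}, both contain $A'_v$. So for each remaining variable, every value is consistent and extends to a solution of $\widehat I$. Both properties survive the deletion, and Theorem~\ref{thm:relax} applies to $I_0$.
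\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}

We first treat locally bounded errors, where no statistics are needed.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $\deg(v)$ be the number of occurrences of $v$, and ignore variables with $\deg(v)=0$. We maintain domains $A_v\le\mathbf D$ with $x^*_v\in A_v$, starting from $A_v=D$.

Restrict all relations to the current domains. Let $J$ count the arcs of the resulting implication digraph, and set $\mu(v,X)=\deg(v)$. Apply Lemma~\ref{lem:decomp} with $\phi=2^{|D|+1}\delta$. Let $I$ consist of the constraints that own no backward arc. This omits $O(\delta m\log^2m)$ constraints.

Let $S$ be the truth set of $x^*$. Every arc leaving $S$ is owned by a violated constraint. A node $z$ is the tail of at most $2^{|D|}\delta\mu(z)$ such arcs, and the head of at most as many. Hence every part $U$ satisfies
\[
J(U\cap S,U\setminus S)\le\tfrac\phi2\min\{\mu(U\cap S),\mu(U\setminus S)\}.
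\]
By expansion the minimum is zero, so $S$ is a union of parts. Each strong component of the implication digraph of $I$ lies in one part. Thus $S$ is a union of these components, and each $x^*_v$ is balanced in $I$.

Let $\widehat I$ use the closures $\cl_{\{1\}}(R_c)$. Consider $c\in I$ with scope $(u,v)$, and view $R_c$ as a bipartite graph on $A_u\sqcup A_v$. Let $X$ and $Y$ be the two sides of the component of $x^*_u$. Then $c$ owns arcs in both directions between $(u,X)$ and $(v,Y)$, so $x^*_v\in Y$. Hence $x^*$ solves $\widehat I$.

It follows that $x^*_v\in A'_v$ for all $v$. If some domain shrinks, replace $A$ by $A'$ and start again from all $m$ constraints. This happens at most $n|D|$ times. At the end $I$ is satisfiable by Lemma~\ref{lem:stop}, and we solve it by Fact~\ref{fact:bz}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:dich}}

Fix a satisfying assignment $x^*$ of $\Phi$. A \emph{candidate} is a pair $c=(e,R)\in[m]\times\Gamma$. It is \emph{clean} if $R=R_e$, and $w_c\in\{0,1\}$ indicates this. Given domains $A_v$, we regard $c$ as the constraint with scope $s_c=s_e$ and relation $R_c=R\cap A_c$.

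A \emph{reading of magnitude $M$} is a random vector $\xi$ indexed by the candidates, whose entries are independent, lie in $\{-M,M\}$, and satisfy $\E[\xi_c]=w_c$. The next lemma is a form of the cloning used in average-case reductions \cite{BBH19}.

\begin{lemma}[Independent readings]\label{lem:clone}
For every $T\ge1$, one can use $\cN(\Phi)$ to produce $T$ independent readings of magnitude $M=2\kappa T$, in expected time polynomial in $T$ and the input length.
\end{lemma}

\begin{proof}
For $R\in\Gamma$ and $z\in\{-1,1\}^{[T]\times\Gamma}$, let $\rho_R(z)=\prod_{j\le T}(1+z_{j,R}/M)$. Relative to the uniform measure, this is the density of a product distribution under which $\E[Mz_{j,R'}]=\one[R'=R]$. We have $|\rho_R(z)-1|\le e^{T/M}-1\le1/\kappa$.

Independently for each $e$, sample $z^{(e)}$ from the density
\[
1+\sum_{R\in\Gamma}\psi_R(\sigma_e)\,(\rho_R(z)-1).
\]
This function has mean $1$ and takes values in $[0,2]$, so rejection sampling applies. Its average over $\sigma_e\sim\cN_{R_e}$ is $\rho_{R_e}$. The $j$-th reading is $\xi_{(e,R)}=Mz^{(e)}_{j,R}$.
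\end{proof}

The statistical work is contained in the following lemma, which we prove in Section~\ref{sec:certify}.

\begin{lemma}[Certification]\label{lem:certify}
Suppose that $M\ge 1$ and $m\ge Kn^{k/2}M^8\eps^{-8}\log^{14}m$. There is a polynomial-time algorithm that takes the scopes, domains $A_v\le\mathbf D$ with $x^*_v\in A_v$, and $O(\log m)$ independent readings of magnitude $M$. It outputs a set $I$ of candidates and a relaxation $\widehat I$ such that, with probability at least $1-m^{-3}$:
\begin{enumerate}
\item $I$ contains all but $\eps m/2$ of the clean candidates;
\item every $x^*_v$ is balanced in $I$;
\item $x^*$ is a solution of $\widehat I$.
\end{enumerate}
\end{lemma}

\begin{mdframed}
\begin{algorithm}[Solving a noisy instance]\label{alg:main}\mbox{}
\begin{description}
\item[Input:] The noisy instance $\cN(\Phi)$ and $\eps$.
\item[Output:] An assignment $x\in D^n$.
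\item[Operation:]\mbox{}
\begin{enumerate}
\item Produce $T=O(\eps^{-1}\log m)$ readings by Lemma~\ref{lem:clone}. Set $A_v=D$ for all $v$.
\item Run Lemma~\ref{lem:certify} on unused readings to get $I$ and $\widehat I$. Compute the updated domains $A'_v$.
\item If the variables with $A'_v\ne A_v$ have more than $\eps m/2$ occurrences in the scopes $s_1,\dots,s_m$, replace $A$ by $A'$ and return to Step 2.
\item Otherwise solve the instance $I_0$ of Lemma~\ref{lem:stop}, and set the deleted variables arbitrarily.
\end{enumerate}
\end{description}
\end{algorithm}
\end{mdframed}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The quantity $\sum_v\deg(v)|A_v|$ starts at $k|D|m$ and drops by more than $\eps m/2$ each time we return to Step 2. So Step 2 runs $O(1/\eps)$ times, and $T$ readings suffice.

Since $M=O(\kappa\eps^{-1}\log m)$, Lemma~\ref{lem:certify} requires $m\ge Kn^{k/2}\kappa^8\eps^{-16}\log^{22}m$. This follows from the hypothesis with $c_0=48$ and $K_\Gamma$ large. Indeed, if $m\le n^k$ then $\log m\le k\log n$. If $m>n^k$ then $n^{k/2}\le m^{1/2}$, $\kappa^8\eps^{-16}\le m^{1/3}$ and $K\log^{22}m\le m^{1/6}$.

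The domains in each run of Step 2 depend only on earlier readings. If $x^*_v\in A_v$ for all $v$ and the run succeeds, then items 2 and 3 give $x^*_v\in A'_v$. By a union bound, all runs succeed with probability at least $1-m^{-2}$. In that case the final $I_0$ is satisfiable by Lemma~\ref{lem:stop}, and we find a solution by Fact~\ref{fact:bz}. It contains all but $\eps m/2+\eps m/2$ clean candidates, so $\val_\Phi(x)\ge1-\eps$. Cutting off each rejection sampler after $O(\log m)$ trials adds at most $m^{-2}$ to the failure probability.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dich}]
For tractable $\Gamma$, take $\eps=1/(2\log n)$ in Theorem~\ref{thm:main}. If $\Gamma$ has no WNU polymorphism, then the idempotent algebra of its core has a nontrivial factor whose operations are projections \cite{MM08}. By \cite[Result A and Lemma 2.11]{JKK09}, there is then an $\eps>0$ for which it is NP-hard to distinguish satisfiable instances from those of value below $1-\eps$. Given such an instance, repeat all constraints equally often until $m\ge n^a$, add noise, and run the supposed algorithm. Evaluating its output on the noiseless instance distinguishes the two cases.
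\end{proof}

\begin{remark}[Mal'tsev languages]
Suppose $\Gamma$ has a polymorphism with $f(x,y,y)=f(y,y,x)=x$. Examples are linear equations and coset constraints over any finite group. We may take $\mathbf D=(D;f)$, which has a WNU term \cite{MM08}. Applying $f$ shortens any path of length three in the graph of Definition~\ref{def:closure} to an edge, so every subuniverse equals each of its closures. Lemma~\ref{lem:certify} then returns only constraints that $x^*$ satisfies. This extends the error-free recovery of \cite{GHKM23} to all such languages, although our discarded set depends on the noise and theirs does not.
\end{remark}

\section{Finding Strong Components of a Noisy Digraph}\label{sec:digraph}

\begin{definition}[Noisy digraph]
A \emph{noisy digraph} is a known directed multigraph $(V,F)$ in which each arc has a first and a second \emph{owner}. The owners are candidates, and they may coincide. An arc is \emph{clean} if both owners are clean. The digraph is \emph{$\Delta$-spread} if, for each candidate $c$, the arcs with first owner $c$ form a digraph with in- and out-degrees at most $\Delta$, and the same holds for second owners.
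\end{definition}

For an integer $d\ge1$, let $\mu(v)=d+\deg^+(v)+\deg^-(v)$, where the degrees count all arcs. Thus $\mu(V)=d|V|+2|F|$.

\begin{lemma}[Certified strong components]\label{lem:scc}
Let $(V,F)$ be a $\Delta$-spread noisy digraph, let $\theta\in(0,1)$ and $M\ge1$, and suppose that $N\ge\max\{2,\mu(V)\}$ and $d\ge K\Delta M^4\theta^{-2}\log^7N$. From $O(\log N)$ independent readings of magnitude $M$, one can compute in time polynomial in $N$ and the input length an ordered partition of $V$ such that, with probability at least $1-N^{-2}$:
\begin{enumerate}
\item each part lies inside a strong component of the digraph of clean arcs;
\item at most $\theta\mu(V)$ clean arcs are backward.
\end{enumerate}
\end{lemma}

\begin{proof}
We start from the partition $\{V\}$ and refine it in $\lceil\log N\rceil+1$ rounds. Each round uses two fresh readings $\xi,\xi'$. Let $\Pi=\mathrm{diag}(\mu)$, and define the norm
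\[
\|Y\|_\mu=\max\big\{\|\Pi^{-1/2}Y\Pi^{-1/2}\|,\ \|\Pi^{-1}Y\one\|_\infty,\ \|\Pi^{-1}Y^\top\one\|_\infty\big\}.
\]

\parhead{Step 1: estimating the clean digraph.}
Consider only arcs with both ends in the same current part. For such an arc $f$, let $E_f$ be its adjacency matrix and let $c(f),c'(f)$ be its owners. Put
\[
Z=\sum_fw_{c(f)}w_{c'(f)}E_f,\qquad\widehat Z=\sum_f\xi_{c(f)}\xi'_{c'(f)}E_f .
\]
Then $Z$ counts the clean arcs, and
\[
\widehat Z-Z=\sum_c(\xi_c-w_c)G_c+\sum_c(\xi'_c-w_c)G'_c,
\]
where $G_c=\sum_{f:c(f)=c}\xi'_{c'(f)}E_f$ and $G'_c=\sum_{f:c'(f)=c}w_{c(f)}E_f$.

Condition on $\xi'$. By spreadness and Cauchy--Schwarz, $\|G_c^\top z\|^2\le\Delta M^2\sum_{f:c(f)=c}z_{\mathrm{tail}(f)}^2$ for every vector $z$. Hence $\sum_cG_cG_c^\top\preceq\Delta M^2\Pi$. Since $\Pi^{-1}\preceq d^{-1}\mathrm{Id}$, the matrices $H_c=\Pi^{-1/2}G_c\Pi^{-1/2}$ satisfy $\|\sum_cH_cH_c^\top\|\le\Delta M^2/d$. Also, for each node $v$,
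\[
\sum_c\Big(\frac{(G_c\one)_v}{\mu(v)}\Big)^2\le\frac{\Delta M^2\deg^+(v)}{\mu(v)^2}\le\frac{\Delta M^2}{d}.
\]
The same bounds hold for the transposes and for the matrices $G'_c$. We have $|\xi_c-w_c|\le2M$. So Fact~\ref{fact:hoeff}, in its matrix and scalar forms, shows that with probability at least $1-N^{-4}$,
\[
\|\widehat Z-Z\|_\mu\le\delta,\qquad\text{where }\delta=O\big(M^2\sqrt{\Delta\log N/d}\big).
\]
Assume that this holds in every round.

\parhead{Step 2: refining the partition.}
By semidefinite programming, find a nonnegative matrix $J$, supported on pairs inside parts, with $\|J-\widehat Z\|_\mu\le2\delta$. The matrix $Z$ is feasible with slack. Let $Y=J-Z$, so that $\|Y\|_\mu\le3\delta$. Apply Lemma~\ref{lem:decomp} to $J$ inside each part, with $\phi=12\delta$.

For a part $U$ and $S\subseteq U$, the number $Y(S,U\setminus S)$ equals both $Y(S,U)-Y(S,S)$ and $Y(U,U\setminus S)-Y(U\setminus S,U\setminus S)$. The row sums, column sums and spectral norm bound these terms, giving
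\begin{equation}\label{eq:cut}
|Y(S,U\setminus S)|\le6\delta\min\{\mu(S),\mu(U\setminus S)\}.
\end{equation}

\parhead{Step 3: no exceptions remain.}
Let $X\subseteq V$ be any set that no clean arc leaves, and put $\beta(U)=\min\{\mu(U\cap X),\mu(U\setminus X)\}$. Suppose that a round creates the part $U'$ inside the part $U$. Since $Z(U\cap X,U\setminus X)=0$ and $J\ge0$, expansion and \eqref{eq:cut} give
\[
12\delta\,\beta(U')\le J(U'\cap X,U'\setminus X)\le J(U\cap X,U\setminus X)\le6\delta\,\beta(U).
\]
So $\beta$ halves in each round. It is an integer that starts below $N$, so it vanishes on every final part. Take $X$ to be the set of nodes reachable from a node $v$ by clean arcs. Then $X$ contains the whole part of $v$, which proves item 1.

\parhead{Step 4: counting backward arcs.}
The pairs that become backward in one round have $J$-weight $O(\delta\log^2N)\mu(V)$. Recursively halve the ordered list of pieces of each part. This splits those pairs into $\lceil\log N\rceil$ families of rectangles $S\times S'$, and within a family all the sides are disjoint. Each rectangle has $|Y(S,S')|\le3\delta\sqrt{\mu(S)\mu(S')}\le3\delta\mu(S\cup S')$. So the $Z$-weight of the pairs is also $O(\delta\log^2N)\mu(V)$. Over all rounds, $O(\delta\log^3N)\mu(V)\le\theta\mu(V)$ clean arcs become backward.
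\end{proof}

\section{Certifying the Relaxation}\label{sec:certify}

In this section we prove Lemma~\ref{lem:certify}. We apply Lemma~\ref{lem:scc} to three noisy digraphs. Each application rejects some candidates, and $I$ is the set of candidates that are never rejected.

\subsection{Setup and key notation}

Let $\tau$ be a sufficiently small constant multiple of $\eps$. Set
\[
\theta=\tau^2,\qquad N=m^3,\qquad d=\lceil KM^4\theta^{-2}\log^7m\rceil,\qquad g=\lceil dn^{k/2-1}\rceil .
\]
The hypothesis of Lemma~\ref{lem:certify} ensures that $m\ge d^2n^{k/2}$, and that $m$ exceeds any required constant. We sort the indices $e\in[m]$ into two kinds, using only the scopes.

If $k$ is even, every $e$ is \emph{split}, with $L_e=[k/2]$.

If $k=2r+1$, write $s_e=(u_e,a_e,b_e)\in[n]\times[n]^r\times[n]^r$. For each variable $u$, consider the bipartite multigraph with an edge $(a_e,b_e)$ for each $e$ with $u_e=u$. While it has a matching of size $g$, remove such a matching and call it a \emph{bundle}. By K\H{o}nig's theorem, the remaining edges have a vertex cover of size less than $g$. These remaining indices are \emph{split}. If $a_e$ is in the cover, let $L_e$ consist of the positions of $u_e$ and $a_e$. Otherwise let it consist of the positions of $u_e$ and $b_e$.

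For odd $k$, the split indices give at most $gn$ distinct pairs $(L_e,s_e|_{L_e})$ and at most $2n^r$ distinct pairs $(L_e,s_e|_{\bar L_e})$. So for either parity there are $O(dn^{k/2})$ such pairs.

For a candidate $c=(e,R)$, we set $\widehat R_c=\cl_{L_e}(R_c)$ if $e$ is split, and $\widehat R_c=\cl_\star(R_c)$ if $e$ is in a bundle. The relation $R_c\subseteq D^k$ takes $O(1)$ possible values. If $c$ is clean, then $x^*_{s_c}\in R_c$.

\subsection{The implication digraph}

Take the implication digraph of the instance formed by all candidates, and let both owners of an arc be the candidate that owns it. It is $O(1)$-spread and has $\mu(V)=O(dn+m)=O(m)$. Apply Lemma~\ref{lem:scc}, and reject every candidate that owns a backward arc. This rejects $O(\theta m)$ clean candidates.

No clean arc leaves the truth set of $x^*$. So by item 1 of Lemma~\ref{lem:scc}, the truth set is a union of parts. The implication digraph of $I$ has no backward arcs, so each of its strong components lies in a single part. Hence every $x^*_v$ is balanced in $I$.

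\subsection{Split constraints}

For each candidate $c=(e,R)$ with $e$ split, put two opposite arcs between the nodes
\[
(L_e,R_c,\mathrm{left},s_e|_{L_e})\qquad\text{and}\qquad(L_e,R_c,\mathrm{right},s_e|_{\bar L_e}),
\]
with both owners equal to $c$. This digraph is $1$-spread and has $\mu(V)=O(d^2n^{k/2}+m)=O(m)$. Apply Lemma~\ref{lem:scc}, and reject $c$ if its two nodes lie in different parts. One of its arcs is then backward, so $O(\theta m)$ clean candidates are rejected.

If $c$ is not rejected, then a path of clean arcs joins its two nodes. All nodes on the path have the same first two labels $L_e$ and $R_c$. Evaluating $x^*$ on their tuples of variables gives a walk in the bipartite graph of $R_c$. Hence $x^*_{s_c}\in\cl_{L_e}(R_c)$.

\subsection{Bundled constraints}

A \emph{class} is a maximal set of candidates whose indices lie in the same bundle and whose relations $R_c$ are equal. There are $O(m/g)$ classes, each of size $O(g)$. For each ordered pair $c=(e,R)$, $c'=(e',R')$ in a class, allowing $c=c'$, put two opposite arcs between
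\[
(R_c,\mathrm{left},a_e,a_{e'})\qquad\text{and}\qquad(R_c,\mathrm{right},b_e,b_{e'}),
\]
with first owner $c$ and second owner $c'$. A bundle is a matching, so one owner and one endpoint determine the index of the other owner. The digraph is therefore $|\Gamma|$-spread. It has $\mu(V)=O(dn^{k-1}+mg)=O(mg)\le N$.

Apply Lemma~\ref{lem:scc}. Let $P_c$ be the set of $c'$ in the class of $c$ for which the two nodes of $(c,c')$ lie in the same part. Take one more reading $\xi$, and reject $c$ unless $\sum_{c'\in P_c}\xi_{c'}>\tau g$. Since $g\ge d$, Fact~\ref{fact:hoeff} shows that, with probability at least $1-m^{-4}$, each of these sums is within $\tau g$ of the number of clean members of $P_c$.

\parhead{Surviving candidates are certified.}
If $c$ is not rejected, then $P_c$ contains a clean candidate $c'$. Write $x^*_{s_c}=(u,a,b)$ and $x^*_{s_{c'}}=(u,a',b')$. The first entries agree because the indices share a bundle. Since $c'$ is clean, $(u,a',b')\in R_c$. Evaluating $x^*$ on the ends of a clean arc with label $R_c$ gives a tuple of $Q(R_c)$, and a path of such arcs joins the two nodes of $(c,c')$. Hence $(a,a',b,b')\in\cl_{[2r]}(Q(R_c))$, and so $x^*_{s_c}\in\cl_\star(R_c)$.

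\parhead{Few clean candidates are rejected.}
The classes with at most $3\tau g$ clean members contain $O(\tau m)$ clean candidates in total. Let $c$ be a rejected clean candidate in any other class. Then $P_c$ has at most $2\tau g$ clean members, so $c$ is the first owner of more than $\tau g$ clean backward arcs. There are $O(\theta mg)$ such arcs, and thus $O(\theta m/\tau)=O(\tau m)$ such candidates.

\subsection{Finishing the proof of Lemma~\ref{lem:certify}}

We used $O(\log m)$ readings, and the failure probability is at most $3N^{-2}+m^{-4}\le m^{-3}$. Items 2 and 3 were proved above. In total $O(\tau m)$ clean candidates were rejected, which is at most $\eps m/2$ by the choice of $\tau$. \qed

\section{From the Relaxation to a Satisfying Assignment}\label{sec:algebra}

In this section we prove Theorem~\ref{thm:relax}. The argument only establishes existence; our algorithms never compute the reductions that appear in it.

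\subsection{Setup and facts about subuniverses}

A nonempty $C\le B$ \emph{absorbs} $B$ with respect to a term $t$ if $t$ takes a value in $C$ whenever all its arguments lie in $B$ and at most one lies outside $C$. Absorption is transitive, by composing terms, and is preserved by projections. An absorbing $C$ is \emph{central} if, for each $a\in B\setminus C$, the pair $(a,a)$ is not in the subuniverse generated by $(\{a\}\times C)\cup(C\times\{a\})$.

A \emph{strong type} $\cT$ is either ``central'', or ``absorbing with respect to $t$'' for one fixed binary term $t$. We write $C\le_\cT B$ if $C$ is a nonempty subuniverse of $B$ of this type, allowing $C=B$. An algebra is \emph{reduced} if it has no proper subuniverse of any strong type. (This is called ``BA and center free'' in \cite{Zhu24}.) For families $(B_i)$ and $(C_i)$, we also write $B$ and $C$ for their products.

\begin{fact}[{\cite[Theorem 3.5]{Zhu21}}]\label{fact:strong}
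Let $\cT$ be a strong type.
\begin{enumerate}
\item If $R\le\prod_iB_i$, $C_i\le_\cT B_i$ for all $i$, and $R$ meets $C$, then $R\cap C\le_\cT R$ and $\pr_i(R\cap C)\le_\cT\pr_iR$.
\item Subuniverses of type $\cT$ of an algebra that meet pairwise have a common element.
\end{enumerate}
\end{fact}

The reference states item 1 for subdirect $R$. The general case follows because, directly from the definitions, $C_i\cap\pr_iR\le_\cT\pr_iR$. Item 2 is part (3) of the cited theorem, applied to a diagonal relation.

\begin{fact}[Loop Lemma \cite{BKN09,BK12}]\label{fact:loop}
Let $E\le A^2$ be subdirect. If the digraph $E$ has closed directed walks of coprime lengths through some vertex, then $(a,a)\in E$ for some $a$.
\end{fact}

The next definitions are from \cite[Section 2]{Zhu24}. A congruence $\sigma$ of $A$ is \emph{irreducible} if the subuniverses $S\le A^2$ with $S\supsetneq\sigma$ and $\sigma\circ S\circ\sigma=S$ have a least member $\sigma^*$. Such a $\sigma$ \emph{divides} $B\le A$ if $B^2\subseteq\sigma^*$ and $B/\sigma$ is reduced and has at least two elements. The nonempty intersections of $B$ with the blocks of such congruences are the \emph{dividing} subuniverses of $B$. Write $C\md B$ if $C=B$ or $C$ is a nonempty intersection of dividing subuniverses of $B$.

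Write $C\prec B$ if $C$ is a proper subuniverse of $B$ that is dividing, or has a strong type, or contains a nonempty subuniverse that is both binary absorbing and central in $B$. We call $B$ \emph{stable} in $A$, written $B\lll A$, if $B=A$ or there is a chain $B\prec\dots\prec A$. These notions depend on the ambient algebra $A$.

\begin{fact}[Zhuk {\cite[Section 2.3]{Zhu24}}]\label{fact:zhuk}
Let $R\le A_1\times\dots\times A_h$ be subdirect.
\begin{enumerate}
\item If $B\lll A$ is reduced and $|B|>1$, then some congruence divides $B$. If $C\md B\lll A$, then $C\lll A$.
\item If $B_i\lll A_i$ for all $i$ and $R$ meets $B$, then $R\cap B\lll R$ and $\pr_i(R\cap B)\lll A_i$.
\item If $C_i\md B_i\lll A_i$ for all $i$ and $R$ meets $C$, then $R\cap C\md R\cap B$ in $R$. If in addition $\pr_i(R\cap B)$ is reduced, then $\pr_i(R\cap C)\md\pr_i(R\cap B)$ in $A_i$.
\item Let $h\ge2$ and $C_i\prec B_i\lll A_i$ for all $i$, with $C_1$ central in $B_1$. Suppose that $R$ does not meet $C$, but does so when any one $C_i$ is replaced by $B_i$. Then $h=2$.
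\item Let $h=2$ and $C_i\md B_i\lll A_i$ for $i=1,2$. If $R$ meets $B$ and $\cl_{\{1\}}(R)$ meets $C$, then $R$ meets $C$.
\end{enumerate}
\end{fact}

By item 1, every stable set contains a stable singleton.

A \emph{reduction} of an instance is a family of nonempty $B_v\le A_v$. We write $B_c=\prod_iB_{s_c(i)}$. The reduction is \emph{stable} if $B_v\lll A_v$ for all $v$. It is \emph{arc consistent} if $R_c\cap B_c$ is subdirect in $B_c$ for every constraint $c$.

\subsection{Dividing steps do not see the closure}

\begin{lemma}\label{lem:closure}
Let $R\le\prod_iA_i$ be subdirect, and let $C_i\md B_i\lll A_i$ for all $i$.
\begin{enumerate}
\item If $R$ meets $B$ and $\cl_L(R)$ meets $C$, then $R$ meets $C$.
\item If the arity is odd and at least $3$, $\pr_1(R\cap B)=B_1$, and $\cl_\star(R)$ meets $C$, then $R$ meets $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
For item 1, view $R$ as a subdirect binary relation between $\pr_LR$ and $\pr_{\bar L}R$. By Fact~\ref{fact:zhuk}(2,3),
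\[
\pr_LR\cap\prod_{i\in L}C_i\ \md\ \pr_LR\cap\prod_{i\in L}B_i\ \lll\ \pr_LR ,
\]
where the first set is nonempty because $\cl_L(R)$ meets $C$. The same holds for $\bar L$. Now apply Fact~\ref{fact:zhuk}(5).

For item 2, let the arity be $2r+1$. Write $B=B_1\times B'\times B''$ and $C=C_1\times C'\times C''$ according to the blocks $(u,a,b)$. Consider the subuniverse of witnesses
\[
W=\{(u,a,b,a',b'):\ (u,a',b')\in R,\ (a,a',b,b')\in\cl_{[2r]}(Q(R))\}.
\]
It is subdirect, since it contains $(u,a,b,a,b)$ for all $(u,a,b)\in R$. By assumption it has a tuple with $(u,a,b)\in C$. We fix the $2r$ coordinates of $(a',b')$ one at a time. At each stage the set of possible values for the next coordinate is stable by Fact~\ref{fact:zhuk}(1,2), so we can choose a value that forms a stable singleton. We end with $(u,a,b,a',b')\in W$ such that $(u,a,b)\in C$ and every coordinate of $a'$ and $b'$ is a stable singleton.

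The relation $Q(R)$ is subdirect. It meets $B'\times\{a'\}\times B''\times\{b'\}$, because $u\in B_1$ extends to a tuple of $R\cap B$ and $(u,a',b')\in R$. Its closure $\cl_{[2r]}(Q(R))$ meets $C'\times\{a'\}\times C''\times\{b'\}$. By item 1, so does $Q(R)$. Thus there are $\tilde a\in C'$, $\tilde b\in C''$ and $\tilde u\in A_1$ with
\[
(\tilde u,\tilde a,\tilde b),\quad(\tilde u,a',b'),\quad(u,a',b')\ \in\ R .
\]
These three tuples show that $(u,\tilde a,\tilde b)\in\cl_{\{1\}}(R)\cap C$. A second use of item 1 finishes the proof.
\end{proof}

\subsection{Strong steps from consistency}\label{sec:strong}

A \emph{tree} over $I$ is a finite instance whose variable--constraint incidence graph is a tree, with no variable repeated in a scope, together with a labelling of its variables and constraints by those of $I$ that respects scopes. It inherits its domains and relations from the labels. If $B$ is arc consistent, then every solution in $B$ of a subtree extends to a solution in $B$ of the whole tree. Every walk unrolls into a tree with two distinct end variables, by using a new copy of a constraint for each step.

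\begin{lemma}\label{lem:strong}
Suppose that $A$ is arc consistent for $I$ and that all values are consistent. Let $B$ be a stable, arc consistent reduction in which some $B_v$ is not reduced. Then there are a strong type $\cT$ and an arc consistent reduction $B'\ne B$ with $B'_u\le_\cT B_u$ for all $u$.
\end{lemma}

\begin{proof}
Choose $\cT$ so that some $B_v$ has a proper subuniverse of type $\cT$. Write $X+_Bp$ for the image of $X$ along a walk $p$ when all relations are restricted to $B$. If $C\le_\cT B_u$ and $p$ goes from $u$ to $v$, then $C+_Bp\le_\cT B_v$ by Fact~\ref{fact:strong}(1). Also $B_u+_Bp=B_v$.

Form a digraph on the pairs $(u,C)$ with $C\le_\cT B_u$ and $C\ne B_u$. For each step $t$ from $u$ to $v$ with $C+_Bt\ne B_v$, it has an arc from $(u,C)$ to $(v,C+_Bt)$. Let $\cK$ be a strong component that no arc leaves. Then for $(u,C)\in\cK$ and any walk $p$ from $u$ to $v$,
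\begin{equation}\label{eq:sink}
C+_Bp=B_v\qquad\text{or}\qquad(v,C+_Bp)\in\cK .
\end{equation}

\begin{claim}\label{claim:meet}
If $(u,C)$ and $(u,C')$ are in $\cK$, then $C$ meets $C'$.
\end{claim}

We postpone the proof of the claim. Call a solution $y$ of a tree \emph{admissible} if it lies in $B$, and $y_z\in C$ whenever $z$ has label $u$ and $(u,C)\in\cK$. We show that every tree has an admissible solution.

Let $W$ be the set of solutions of the tree in $B$. By Fact~\ref{fact:strong}(1), each single requirement ``$y_z\in C$'' defines a subuniverse of $W$ of type $\cT$. Any two requirements $y_z\in C$ and $y_{z'}\in C'$ can be met together. For $z=z'$ this is Claim~\ref{claim:meet}. Otherwise let $p$ be the walk along the path from $z$ to $z'$. Then $C+_Bp$ meets $C'$ by \eqref{eq:sink} and the claim, and the resulting solution of the path extends to the tree. By Fact~\ref{fact:strong}(2), all the requirements can be met together.

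For a tree whose root has label $u$, the root values of the admissible solutions form a subuniverse of $B_u$ of type $\cT$. This is Fact~\ref{fact:strong}(1), applied to $W$ with one copy of the coordinate $z$ for each requirement on $z$. Gluing two trees at their roots intersects these sets. So some tree attains the smallest one, which we call $B'_u$. We have $B'\ne B$, since $B'_u\subseteq C$ for $(u,C)\in\cK$.

To check arc consistency, take one copy of a constraint $c$, and attach at each position $j$ a tree that attains $B'_{s_c(j)}$. Root the result at position $i$. By minimality, each value in $B'_{s_c(i)}$ extends to an admissible solution. This solution restricts to a tuple of $R_c\cap B'_c$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:meet}]
If $\cT$ is absorption by a binary term $t$, then $t(a,a')\in C\cap C'$ for all $a\in C$ and $a'\in C'$. So let $\cT$ be ``central'', and suppose that $C\cap C'=\emptyset$.

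There are closed walks $p,q$ at $u$ with $C+_Bp=C'$ and $C'+_Bq=C$. Let $r$ consist of copies of $pq$ followed by $p$, so that $[r]=[pq]^\omega\circ[p]$. Unroll $r$ into a tree, and let $W$ be its set of solutions in the full domains $A$. Then $W$ is subdirect.

Restrict both end variables to $C$. If the other variables are unrestricted, there is a solution, because the values in $C$ are consistent. If the other variables are restricted to $B$, there is none, because $C+_Br=C'$.

For each of the other variables $z$, fix a chain witnessing $B_z\lll A_z$. Enlarge the restrictions along these chains, one step at a time, for as long as some enlargement leaves no solution. When this stops, at least one such $z$ is still properly restricted. Project away the unrestricted variables. At least three coordinates remain. Enlarging any inner restriction by one step creates a solution. So does enlarging either end from $C$ to $B_u$, by arc consistency of $B$. This contradicts Fact~\ref{fact:zhuk}(4).
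\end{proof}

Next we show that strong steps, when continued until all domains are reduced, keep the solution set of the relaxation subdirect.

\begin{lemma}\label{lem:unfold}
Let $B=B^0,B^1,\dots,B^s=F$ be reductions of an instance $H$, such that for each $j$ there is a strong type $\cT_j$ with $B^{j+1}_v\le_{\cT_j}B^j_v$ for all $v$. Suppose that $F$ is arc consistent, every $F_v$ is reduced, and $\Sol(H)\cap B$ is subdirect in $B$. Then $\Sol(H)\cap F$ is subdirect in $F$.
\end{lemma}

\begin{proof}
We first show that it is enough for $\Sol(H)$ to meet $F$. Let $P^j_v=\pr_v(\Sol(H)\cap B^j)$. Then $P^0_v\supseteq F_v$, and $P^{j+1}_v\le_{\cT_j}P^j_v$ by Fact~\ref{fact:strong}(1). If $P^j_v\supseteq F_v$, then $P^{j+1}_v\cap F_v$ is a nonempty subuniverse of $F_v$ of type $\cT_j$, so it equals $F_v$. By induction $P^s_v=F_v$.

We now induct on $\sum_v\max\{\deg(v)-1,0\}$, where $\deg(v)$ counts occurrences in $H$. If no variable occurs twice, arc consistency gives a solution in $F$. Otherwise let $v$ occur at least twice. Form $H'$ by replacing one occurrence of $v$ with a new variable $v'$ that has the same domains. The hypotheses hold for $H'$, so $\Sol(H')\cap F$ is subdirect by induction. Put
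\[
E=\pr_{v,v'}(\Sol(H')\cap F),\qquad E^+=\pr_{v,v'}(\Sol(H')\cap B).
\]
Then $E$ is subdirect in $F_v^2$, and $E^+$ contains $(a,a)$ for all $a\in B_v$. By Fact~\ref{fact:strong}(1) and transitivity, $E$ absorbs $E^+$ with respect to some term $t$, say of arity $h$.

Since $E$ is subdirect, it has a closed directed walk, say of length $\ell$ through $a$. For $i\in[h]$, let $\gamma_i$ go around this walk $h$ times, pausing on a loop of $E^+$ at time $i$. At any time at most one of the $\gamma_i$ uses an arc outside $E$. So applying $t$ to $\gamma_1,\dots,\gamma_h$ gives a closed walk in $E$ of length $h\ell+1$ through $a$. By Fact~\ref{fact:loop}, $E$ has a loop, which gives a solution of $H$ in $F$.
\end{proof}

\subsection{Finishing the proof of Theorem~\ref{thm:relax}}

\begin{proof}[Proof of Theorem~\ref{thm:relax}]
Let $S=\Sol(\widehat I)$. Call a reduction $B$ \emph{good} if it is stable, it is arc consistent for $I$, and $S\cap B$ is subdirect in $B$. The reduction $A$ is good, because $S$ is subdirect and $\widehat R_c$ has the same single-coordinate projections as $R_c$. Let $B$ be a good reduction that is minimal under inclusion.

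\parhead{Every $B_v$ is reduced.}
Otherwise, apply Lemma~\ref{lem:strong} repeatedly until we reach a reduction $F\ne B$ whose domains are all reduced. It is stable and arc consistent for $I$. Since $R_c\subseteq\widehat R_c$, it is arc consistent for $\widehat I$ as well. By Lemma~\ref{lem:unfold} with $H=\widehat I$, the set $S\cap F$ is subdirect in $F$. So $F$ is good, which contradicts minimality.

\parhead{Every $B_v$ is a singleton.}
Pick $y\in S\cap B$. Let $C_v$ be the set of elements of $B_v$ that are congruent to $y_v$ modulo every congruence dividing $B_v$. Then $C_v\md B_v$. Every dividing subuniverse of $B_v$ either contains $C_v$ or is disjoint from it. Hence
\begin{equation}\label{eq:min}
X\md B_v\ \text{ and }\ X\subseteq C_v\qquad\Longrightarrow\qquad X=C_v .
\end{equation}

The set $S$ meets $C$ in $y$. Each $\widehat R_c$ meets $C_c$ in $y_{s_c}$, so each $R_c$ meets $C_c$ by Lemma~\ref{lem:closure}. The projections of $S\cap B$ and of $R_c\cap B_c$ are the reduced algebras $B_v$. By Fact~\ref{fact:zhuk}(3) and \eqref{eq:min}, the set $S\cap C$ is subdirect in $C$, and each $R_c\cap C_c$ is subdirect in $C_c$. By Fact~\ref{fact:zhuk}(1), $C$ is stable. So $C$ is good, and minimality gives $C=B$. Thus no congruence divides any $B_v$, and Fact~\ref{fact:zhuk}(1) gives $|B_v|=1$.

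An arc consistent reduction to singletons is a solution of $I$.
\end{proof}

\end{document}
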